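# Multiplier Cones and Generic Instability of Multi-Equality Constraints in Finite-Dimensional Set-Valued Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the generalized Dubovitskii-Milyutin approach, a set-valued equality constraint enters only through its solution set. We call a closed subset of $\mathbb R^d$ *$c$-thin* if its projections onto a dense set of $(d-c+1)$-dimensional subspaces are Lebesgue null. Regular solution sets of $c$ smooth equations are $c$-thin, and so are all closed sets of Hausdorff dimension less than $d-c+1$. We determine exactly which multiplier cones such constraints have. A closed cone is a limiting normal cone of a $c$-thin set if and only if, at every local minimizer of a $C^2$ function on that cone, the Hessian has at least $c$ nonnegative eigenvalues. We then consider $c_j$-thin sets with $\sum c_j>d$. For a residual set of rotations of these sets, locally extremal configurations are dense. Hence the rotated system admits no Lyusternik estimate that is locally uniform under shifts, whatever modulus is allowed. No convexity or smoothness is assumed.

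*Mathematics Subject Classification.* 49J52, 49J53, 90C31, 28A75.

*Key words.* Set-valued constraints, cones of the same sense, limiting normal cone, Lyusternik theorem, extremal systems, balanced cones.

## 1. Introduction

Let $J:=\{1,\dots,n\}$, and let $F$ be a set-valued map from $\mathbb R^d$ to an ordered normed space. For $j\in J$, let $H_j$ be a set-valued map from $\mathbb R^d$ to a normed space, and let $D_j$ be a closed convex subset of that space. Consider the problem $(P)$:

$$\text{minimize } F(x)\quad\text{subject to}\quad x\in\Omega_j:=\{x\mid H_j(x)\cap -D_j\ne\emptyset\},\quad j\in J.$$

The sets $\Omega_j$ are assumed closed.

The method of Dubovitskii and Milyutin [4] was extended to several equality constraints by Walczak [17] and Kotarski [6], using cones of the same and of the opposite sense. Khan and Tammer [5] carried this extension over to set-valued problems such as $(P)$. Their multipliers lie in the duals of the contingent cones to the $\Omega_j$. They propose Lyusternik theorems of first and higher order [8] as the way to make these multipliers explicit [5, Remarks 3.8 and 4.7].

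For smooth equations, two facts underlie such a program. The multipliers of $c$ independent equations fill a $c$-dimensional subspace, and more than $d$ equations cannot be solved stably. The objective of this paper is to find what replaces these facts for arbitrary closed sets. We regard a constraint as worth at least $c$ equations if its solution set is $c$-thin (Definition 2.3).

Theorem 3.1 characterizes the limiting normal cones of $c$-thin sets. They are exactly the *$c$-balanced* cones, which need not contain a $c$-dimensional subspace. Most of the work lies in realizing every balanced cone. As a consequence, we obtain a necessary and sufficient condition on a cone for all sets with normals in that cone to have projections of positive measure.

Theorem 4.1 concerns overdetermined systems. The limiting normal cones are of the same sense precisely when a linear Lyusternik estimate holds uniformly under small shifts [7, 9]. The failure of this condition does not exclude estimates of higher order. Indeed, Example 4.7 has cones of the opposite sense at every point, yet it satisfies a square-root estimate in every position. We prove that when $\sum c_j>d$, estimates of all orders fail for Baire-generic rotations of the sets.

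The closest earlier result known to us is due to Rockafellar [14]. It shows that the unit limiting normals to a nowhere dense closed set contain $0$ in their convex hull, which is the necessity part of Theorem 3.1 for $c=1$. Balanced sets are a real counterpart of the local maximum sets of Słodkowski [16], whose product theorem is the model for Proposition 4.2. Related conditions hold for tropical varieties [1, 13]. We also borrow laminates from convex integration [12], the Baire category method for prescribing subdifferentials [2], and the second-order analysis of nearest-point maps [10].

Section 2 contains the definitions and the quoted results. Section 3 characterizes the multiplier cones, Section 4 proves the instability theorem, and Section 5 states what remains open.

## 2. Preliminaries

We write $B(x,r)$ for the closed Euclidean ball and $\pi_L$ for the orthogonal projection onto a subspace $L$. Lebesgue measure in $L$ is denoted by $\operatorname{vol}$. Cones contain $0$ and need not be convex.

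**Definition 2.1.** Let $\Omega\subset\mathbb R^d$ be closed and let $x\in\Omega$. The *Fréchet normal cone* $\widehat N(\Omega,x)$ is the negative dual of the contingent cone. Thus $p\in\widehat N(\Omega,x)$ means that $\langle p,x'-x\rangle\le o(|x'-x|)$ for $x'\in\Omega$. The *limiting normal cone* $N(\Omega,x)$ consists of the limits of sequences $p_\nu\in\widehat N(\Omega,x_\nu)$ with $x_\nu\to x$ in $\Omega$.

Up to sign, $\widehat N(\Omega_j,x)$ is the multiplier cone used in [5].

**Remark 2.2.** We use the following standard facts [15, Chapters 6, 8 and 10].

(a) A Fréchet normal to $\Omega$ at $x$ is a Fréchet normal to every subset of $\Omega$ containing $x$. Suppose a set is given near $x$ by finitely many $C^1$ inequalities $g_i\le0$ with positively independent active gradients. Then its Fréchet normals at $x$ are nonnegative combinations of these gradients.

(b) If $\varphi$ is $C^1$ near $x$ and $\varphi+\varepsilon|\cdot|$ has a local minimum on $\Omega$ at $x$, then $\operatorname{dist}(-\nabla\varphi(x),N(\Omega,x))\le\varepsilon$.

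(c) The graph of $N(\Omega,\cdot)$ is the closure of the set of pairs $(x,t(y-x))$, where $t\ge0$ and $x$ is a point of $\Omega$ nearest to $y$.

(d) Suppose compact sets $\Omega_\nu$ converge to $\Omega$ in the Hausdorff metric. Then every pair $(x,p)$ with $p\in N(\Omega,x)$ is a limit of pairs $(x_\nu,p_\nu)$ with $p_\nu\in N(\Omega_\nu,x_\nu)$.

**Definition 2.3.** Let $1\le c\le d$ be an integer. A closed set $\Omega\subset\mathbb R^d$ is *$c$-thin* if $\operatorname{vol}(\pi_L\Omega)=0$ for a dense set of subspaces $L$ of dimension $d-c+1$.

In other words, for a dense set of ways to leave $c-1$ variables free, the constraint is infeasible for almost all values of the remaining variables. Every closed set of zero $(d-c+1)$-dimensional Hausdorff measure is $c$-thin.

**Definition 2.4.** A nonempty closed set $\Gamma\subset\mathbb R^d$ is *$c$-balanced* if $\nabla^2\varphi(p)$ has at least $c$ nonnegative eigenvalues whenever a $C^2$ function $\varphi$ has a local minimum on $\Gamma$ at $p$.

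This is the classical second-order necessary condition for minimization over a $c$-dimensional subspace. The property is preserved by invertible linear maps.

**Definition 2.5.** (a) [17] Cones $\Gamma_1,\dots,\Gamma_n$ are *of the opposite sense* if $\sum p_j=0$ for some $p_j\in\Gamma_j$, not all zero. They are *of the same sense* if there is a constant $M$ with $\sum|p_j|^2\le M|\sum p_j|^2$ for all $p_j\in\Gamma_j$. For closed cones in $\mathbb R^d$, compactness shows that exactly one of these cases occurs.

(b) [11] Sets $\Omega_1,\dots,\Omega_n$ containing $0$ are *locally extremal at $0$* if, for some $\rho>0$, there are arbitrarily small vectors $v_j$ with $B(0,\rho)\cap\bigcap_j(\Omega_j+v_j)=\emptyset$.

We need two further results. The first is the theorem on sums, applied to the zero functions on the sets $\Gamma_j$.

**Theorem 2.6.** [3, Theorem 3.2] *Let $\Gamma_j\subset\mathbb R^d$ be closed. Suppose a $C^2$ function has a local minimum on $\prod\Gamma_j$, with Hessian $A$ at the minimizer. Then for every $\varepsilon>0$ there are symmetric matrices $X_j$ with*

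$$\operatorname{diag}(X_1,\dots,X_n)\le A+\varepsilon A^2,$$

*where each $X_j$ is a limit of Hessians of $C^2$ functions at local minimizers on $\Gamma_j$.*

**Theorem 2.7.** (Alexandrov; see [15, Theorems 13.2 and 13.51].) *Let $u:\mathbb R^d\to\mathbb R$ be convex. At almost every $y$, the gradient $\nabla u$ exists and is differentiable relative to its domain. Its derivative $A$ is symmetric and positive semidefinite, and*

$$u(y+h)=u(y)+\langle\nabla u(y),h\rangle+\tfrac12\langle Ah,h\rangle+o(|h|^2).$$

## 3. First-Order theory: the multiplier cones

**Theorem 3.1.** *Let $1\le c\le d$ and let $\Gamma\subset\mathbb R^d$ be a closed cone. The following are equivalent:*

(i) *$\Gamma=N(\Omega,\bar x)$ for some closed $c$-thin set $\Omega$ and some $\bar x\in\Omega$.*

(ii) *$\Gamma$ is $c$-balanced.*

The proof rests on six lemmas. Throughout, $k:=d-c+1$, $L$ is a $k$-dimensional subspace, and $\pi:=\pi_L$. The first lemma will give (i)$\Rightarrow$(ii).

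**Lemma 3.2.** *Let $\Omega$ be closed with $\operatorname{vol}(\pi\Omega)=0$. Let $p\in\widehat N(\Omega,a)$, $e\in L$ and $\beta>0$. Then there is $m\in L$ with*

$$|m|=\beta,\qquad\langle e,m\rangle\le0,\qquad p+m\in N(\Omega,a).$$

*Proof.* Assume $a=0$ and fix $\varepsilon>0$. Choose $\rho\in(0,\varepsilon)$ with $\langle p,x\rangle\le\varepsilon|x|$ on $\Omega\cap B(0,\rho)$. For $y\in L$ put

$$V(y):=\min_{x\in\Omega\cap B(0,\rho)}\big\{2\varepsilon|x|-\langle p,x\rangle+\beta|y-\pi x|\big\}.$$

The function $V$ is Lipschitz, and every minimizer $x$ satisfies $\varepsilon|x|\le V(y)\le\beta|y|$. In particular $V\ge0=V(0)$, and $|x|<\rho$ when $y$ is small.

Almost every $y$ lies outside $\pi\Omega$ and is a point of differentiability of $V$. Among these points there are arbitrarily small ones with $\langle\nabla V(y),e\rangle<\varepsilon$. Otherwise we would have $V(-te)\le-\varepsilon t$ for small $t>0$.

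Take such a point $y$ and a minimizer $x$. Then

$$m:=\nabla V(y)=\beta\,\frac{y-\pi x}{|y-\pi x|},$$

and Remark 2.2(b) gives $\operatorname{dist}(p+m,N(\Omega,x))\le2\varepsilon$. Letting $\varepsilon\to0$ along a suitable sequence proves the lemma. ■

In the next five lemmas, $\Gamma$ is a $c$-balanced closed cone.

**Lemma 3.3.** *Let $O$ be a relatively open subset of a $k$-dimensional affine subspace $\Lambda$, and let $\psi:O\to\mathbb R$ be locally convex. Then the set of maximizers of $\psi$ on $\Gamma\cap O$ cannot be both nonempty and compact.*

*Proof.* Suppose it is. For small $s>0$, the function $\psi+s|\cdot|^2$ then has a local maximizer $p$ on $\Gamma\cap O$. Let $\ell$ be an affine function on $\mathbb R^d$ that supports $\psi$ at $p$ locally in $\Lambda$. Then

$$\varphi:=-\ell-s|\cdot|^2+\tfrac s2|\cdot-p|^2$$

has a strict local minimum on $\Gamma\cap\Lambda$ at $p$. For large $M$, the function $\varphi+M\operatorname{dist}(\cdot,\Lambda)^2$ therefore has a local minimizer on $\Gamma$. Its Hessian has $k$ negative eigenvalues, hence at most $c-1$ nonnegative ones. This is a contradiction. ■

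For $0<\varepsilon<1$ put

$$U_\varepsilon:=\{p\mid\operatorname{dist}(p,\Gamma)<\varepsilon|p|\}=\{p\mid |p-q|<\varepsilon|q|\text{ for some }q\in\Gamma\}.$$

Both descriptions say that $p$ makes an angle less than $\arcsin\varepsilon$ with a ray of $\Gamma$. If $|p-q|<\varepsilon|q|$ with $q\in\Gamma$, define

$$Tv:=v+\frac{\langle q,v\rangle}{|q|^2}(p-q).\tag{1}$$

Then $\|T-I\|<\varepsilon$. Hence $T\Gamma$ is a $c$-balanced cone that contains $p$ and lies in $U_\varepsilon\cup\{0\}$.

Fix $r\in(0,\frac12)$, let $\Delta$ be the open unit ball of $L$, and put

$$G:=\{p\in U_{r/2}\mid\operatorname{dist}(p,L)>\tfrac r{20}|p|\}.$$

We shall drill holes parallel to $L^\perp$ through a solid set while keeping its normals near $\Gamma$. The next lemma first moves most normals into $G$. This is what allows the holes to occupy a fixed proportion of the projection.

**Lemma 3.4.** *Let $r\le\varepsilon<1$, $p\in U_\varepsilon\setminus L$ and $\sigma>0$. There is $W\in C_c^\infty(\Delta)$ such that $p+\nabla W\in U_\varepsilon$ everywhere and such that, on an open set of measure at least $(1-\sigma)\operatorname{vol}\Delta$, the function $W$ is locally affine with $p+\nabla W\in G$.*

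*Proof.* Put $O:=U_\varepsilon\cap(p+L)$. For $p'\in O$, consider the functions $W\in C_c^\infty(\Delta)$ with $p'+\nabla W\in O$ everywhere. Call $y\in\Delta$ bad unless $W$ is affine near $y$ and $p'+\nabla W(y)\in G$. Let $\psi(p')\in[0,1]$ be the infimum, over these $W$, of the proportion of bad points. Clearly $\psi=0$ on $G\cap O$. We must show that $\psi(p)=0$.

*Step 1: $\psi$ is convex on segments in $O$.* Let $p'=\lambda p_1+(1-\lambda)p_2$ with $[p_1,p_2]\subset O$. Multiply a rapidly oscillating smoothed sawtooth in the direction $p_1-p_2$ by a cutoff function. This gives an admissible $W$ for which $p'+\nabla W$ equals $p_1$ and $p_2$ on open sets of proportions arbitrarily near $\lambda$ and $1-\lambda$.

Fill almost all of these two sets with finitely many disjoint balls $y_l+t_l\Delta$. In each ball add $t_lW'((y-y_l)/t_l)$, where $W'$ is nearly optimal for $p_1$ or $p_2$, respectively. It follows that $\psi(p')\le\lambda\psi(p_1)+(1-\lambda)\psi(p_2)$.

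*Step 2: $\psi=0$ on $O\cap U_{r/10}$.* Write a point of this set as $p'=a+b$, with $a\in L$ and $0\ne b\perp L$. We may assume $|b|\le\frac r{20}|p'|$, since otherwise $p'\in G$. Then $\operatorname{dist}(a,\Gamma)<\frac r5|a|$.

Choose $t_0\in(0,1)$ with $|b|=\frac r{10}|t_0a+b|$. The ray $\{ta+b\mid t\ge t_0\}$ lies in $U_{r/2}\cap O$ and starts in $G$. A bounded convex function on a ray is nonincreasing, so $\psi(p')=0$.

*Step 3.* Suppose $\psi(p)>0$. Take $q$ and $T$ as in (1), and define the linear function $\ell(Tv):=\langle q,v\rangle/|q|$. Since $0\notin p+L$, we have $T\Gamma\cap(p+L)\subset O$. If $Tv$ lies in this set and $\psi(Tv)>0$, then

$$|\ell(Tv)|>\tfrac r{10}|v|.\tag{2}$$

Indeed, otherwise (1) would give $Tv\in U_{r/10}$, contrary to Step 2.

Choose $s>0$ with $\tau:=\psi(p)-s\ell(p)>0$, and put $O_+:=O\cap\{\ell>0\}$. The set

$$\{p'\in T\Gamma\cap O_+\mid\psi(p')-s\ell(p')\ge\tau\}$$

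contains $p$. On it, (2) holds and $\ell\le1/s$. The set is therefore bounded and stays away from $\{\ell=0\}$. As $\psi$ is continuous by Step 1, the set is compact. So the maximizers of $\psi-s\ell$ on $T\Gamma\cap O_+$ form a nonempty compact set, contradicting Lemma 3.3 for $T\Gamma$. ■

A *frame* is a finite set $\mathcal M\subset L\cap U_r$ such that

$$\gamma_{\mathcal M}(z):=\max_{m\in\mathcal M}\langle-m,z\rangle>0\quad\text{for all }z\in L\setminus\{0\}.$$

A frame *fits* a vector $p$ if the following hold for every $m\in\mathcal M$:

- The segment $[m,p+m]$ lies in $U_r$.
- There is $V_m\in C_c^\infty(\Delta)$ with $V_m=\langle m,\cdot\rangle$ near $0$ and $p+\nabla V_m\in U_r$ everywhere.

For fixed $\mathcal M$ and $V_m$, these conditions are open in $p$.

**Lemma 3.5.** *Frames exist, and every $p\in U_r\setminus L$ is fitted by a frame.*

*Proof.* By compactness, it suffices to find, for each unit vector $e\in L$, a vector $m$ with the required properties and with $\langle e,m\rangle>0$.

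By Lemma 3.3, the set $\{q\in\Gamma\cap L\mid\langle e,q\rangle\ge0\}$ is unbounded. A small perturbation of a nonzero element of it proves the first assertion.

For the second, take $T$ as in (1) with $\varepsilon=r$. Let $O$ be the connected component of $p$ in $U_r\cap(p+L)$. The set $\{p'\in T\Gamma\cap O\mid\langle e,p'-p\rangle\ge0\}$ is closed, so it is unbounded by Lemma 3.3. It therefore has a unit asymptotic direction $u\in T\Gamma\cap L$, and we have $u\in U_r$ and $\langle e,u\rangle\ge0$.

Choose a ball $B'$ about $u$ in $L$ and a number $t_0>0$ such that $u'+sp\in U_r$ for all $u'\in B'$ and $0\le s\le1/t_0$. The set $\{p+tu'\mid t\ge t_0,\ u'\in B'\}$ is connected, lies in $U_r$, and meets $O$. Hence it lies in $O$. Take $m:=t_0u'$ with $u'\in B'$ and $\langle e,u'\rangle>0$. Then $[m,p+m]\subset U_r$ and $p+m\in O$.

It remains to construct $V_m$. Subdivide a path from $p$ to $p+m$ in $O$ into small steps $h_1,\dots,h_\nu$. Let $\chi\in C_c^\infty(\Delta)$ equal $1$ near $0$, and put

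$$V_m(y):=\sum_i\chi(y/\rho_i)\langle h_i,y\rangle.$$

Here $\rho_1=1$, and each subsequent cutoff is supported where all the earlier ones equal $1$. The $i$th term has gradient at most $C|h_i|$, with $C$ depending only on $\chi$. Thus $p+\nabla V_m$ stays within $C\max|h_i|$ of the path, and it lies in $O$ when the steps are small enough. ■

Let $\mathcal A$ be the class of compact sets $\Omega$ with $0\in\operatorname{int}\Omega$ and

$$N(\Omega,x)\subset U_{|x|}\cup\{0\}\quad\text{for all }x\in\Omega\text{ with }0<|x|\le\tfrac12.$$

It contains $B(0,1)$.

Consider a finite union $\Omega$ of balls $B_j=B(a_j,\eta)$, and put $f_j(x):=|x-a_j|-\eta$. We call $\Omega$ *simple* if $0\in\operatorname{int}\Omega$ and $\nabla f_j(x)\in U_{|x|}$ whenever $|x|\le\frac12$ and $f_j(x)=0=\min_i f_i(x)$. Simple sets belong to $\mathcal A$ by Remark 2.2(a).

**Lemma 3.6.** *Every $\Omega\in\mathcal A$ is a Hausdorff limit of simple sets.*

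*Proof.* The set $\mathcal U:=\{(x,p)\mid0<|x|<1,\ p\in U_{|x|}\}$ is open. Consider the pairs $(x,(x-a)/\eta)$ for which $|x|\le\frac12$, $\operatorname{dist}(x,\Omega)=\eta$, and $a$ is a point of $\Omega$ nearest to $x$. By Remark 2.2(c), all their cluster points as $\eta\to0$ lie in $\mathcal U$. Hence, for small $\eta$, all these pairs lie in $\mathcal U$.

Fix such an $\eta$. By compactness, the same conclusion holds when $\Omega$ is replaced by a sufficiently fine finite net in $\Omega$. The balls of radius $\eta$ about the points of this net form a simple set containing $\Omega$. ■

**Lemma 3.7.** *There is $\theta>0$, depending only on $\Gamma$, $L$ and $r$, with the following property. Let $\Omega=\bigcup B_j$ be simple. Let $y_0\in L$ satisfy $|y_0|>r$ and lie on the boundary of no ball $\pi B_j$. Then for all small $\delta>0$ there is $\Omega'\in\mathcal A$ such that:*

(a) *$\Omega'$ coincides with $\Omega$ outside $\pi^{-1}(K)$, for some compact $K\subset y_0+\delta\Delta$;*

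(b) *$\Omega'$ lies within distance $O(\delta)$ of $\Omega$;*

(c) *$\pi\Omega'$ omits at least the proportion $\theta$ of $y_0+\delta\Delta$.*

*Proof.* *Step 1: constants.* The unit vectors in the closure of $G$ form a compact subset of $U_r\setminus L$. By Lemma 3.5, they are all fitted by finitely many frames, with fixed functions $V_m$. Fix also one further frame $\mathcal M_0$.

Choose $\kappa\in(0,1)$ such that $\kappa|z|\le\gamma_{\mathcal M}(z)\le|z|/\kappa$ for all these frames. Choose $\rho\in(0,\frac12)$ such that every $V_m$ is linear on $2\rho\Delta$. Put $s_0:=\kappa^3\rho$ and $s_1:=\kappa\rho$. For any two of the frames,

$$\kappa^4\rho\Delta\subset\{\gamma_{\mathcal M}<s_0\}\subset\{\gamma_{\mathcal M'}<s_1\}\subset\rho\Delta.\tag{3}$$

Set $\theta:=\frac12(\kappa^4\rho)^k$.

*Step 2: patches.* For each $j$ and each $x'\in B_j\cap\pi^{-1}(y_0)$, choose a closed ball $Q$ about $x'$ and a function $g$ by the first applicable rule.

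(A) If $x'\in\operatorname{int}B_{j'}$ for some $j'$, take $Q\subset\operatorname{int}B_{j'}$ and $g:=f_{j'}$.

(B) If $|x'|>\frac12$, take $Q$ disjoint from $B(0,\frac12)$ and $g:=f_j$.

(C) Otherwise put $g:=f_j$ and $p:=\nabla g(x')$. Then $p\in U_{|x'|}$ because $\Omega$ is simple, and $p\notin L$ by the choice of $y_0$. Pick $r<\varepsilon<\varepsilon'<|x'|$ with $p\in U_\varepsilon$. Pick $\mu>0$ such that $B(v,2\mu|v|)\subset U_{\varepsilon'}$ for all $v\in U_\varepsilon$. Take $Q$ so small that $g$ is smooth on it and

$$|x|>\varepsilon',\qquad|\nabla g(x)-p|\le\mu\operatorname{dist}(p,L)\qquad(x\in Q).\tag{4}$$

For each $j$, select finitely many of these patches whose concentric open half-balls cover $B_j\cap\pi^{-1}(y_0)$. For small $\delta$ the half-balls also cover $B_j\cap\mathcal T$, where $\mathcal T:=\{x\mid|\pi x-y_0|\le\delta\}$. We also take $\delta<|y_0|-r$.

Index all the selected patches and their data by $i$. Let $\lambda_i:\mathbb R^d\to[0,1]$ be smooth, equal to $0$ on the half-ball and to $1$ on $\partial Q_i$.

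*Step 3: holes.* For each patch of type (C), apply Lemma 3.4 to $p_i$ and $\varepsilon_i$, obtaining a function $W_i$. If $\sigma$ is small enough, there are finitely many disjoint balls $y_l+t_l\Delta$, compactly contained in $\Delta$ and filling at least half of it, on each of which every $W_i$ is affine with

$$p_{il}:=p_i+\nabla W_i\in G.$$

Let $\mathcal M_{il}$ be a frame from Step 1 that fits $p_{il}/|p_{il}|$, and put

$$w_i(y):=W_i(y)+\sum_lt_l|p_{il}|\min_{m\in\mathcal M_{il}}V_m\Big(\frac{y-y_l}{t_l}\Big).$$

For patches of types (A) and (B), put $w_i:=0$ and $\mathcal M_{il}:=\mathcal M_0$. Let $C:=2\max_i\|w_i\|_\infty$. None of these data depends on $\delta$.

Write $y:=(\pi x-y_0)/\delta$. Let $\Pi_i$ be the compact set of all $x\in Q_i\cap\mathcal T$ that satisfy

$$g_i(x)+\delta w_i(y)+C\delta\lambda_i(x)\le0,\tag{5}$$

$$\gamma_{\mathcal M_{il}}\Big(\frac{y-y_l}{t_l}\Big)\ge s_0+(s_1-s_0)\lambda_i(x)\quad\text{for all }l.\tag{6}$$

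For small $\delta$, inequality (5) holds strictly throughout each patch of type (A). Define

$$\Omega':=(\Omega\setminus\mathcal T)\cup\bigcup_i\Pi_i.$$

When $|y|$ is close to $1$, all $w_i$ vanish and (6) holds, so $\Omega'$ and $\Omega$ coincide there. Thus $\Omega'$ is compact, contains $0$ in its interior, and satisfies (a). Property (b) follows from (5). Property (c) follows from (3) and (6).

*Step 4: the patch boundaries create no normals.* We claim that every $x\in\bigcup\Pi_i$ lies in $\Pi_{i'}\cap\operatorname{int}Q_{i'}$ for some $i'$.

Let $x\in\Pi_i\cap\partial Q_i$, and write $g_i=f_j$. Since $\lambda_i(x)=1$, inequality (5) gives $f_j(x)\le-C\delta/2$. Hence $x$ lies in the half-ball of a patch $i'$ selected for $B_j$, and $\lambda_{i'}(x)=0$. Either $i'$ has type (A) or $g_{i'}=f_j$. In both cases (5) holds for $i'$. The middle inclusion in (3) gives (6) for $i'$. This proves the claim.

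*Step 5: the normals.* Let $x\in\Pi_i\cap\operatorname{int}Q_i$ with $|y|<1$, where $i$ has type (C). Near $y$, the function $w_i$ is a minimum of smooth functions. Replace it in (5) by one that attains the minimum at $y$.

By (3), condition (6) can be active only if $|y-y_l|\le\rho t_l$ for some $l$. In that case, one and the same $m\in\mathcal M_{il}$ attains both the minimum defining $w_i$ and the maximum defining $\gamma_{\mathcal M_{il}}$. Use this $m$ in both (5) and (6).

We obtain a subset of $\Pi_i$ that contains $x$ and is given near $x$ by at most two smooth inequalities. Up to positive factors, their gradients are

$$v_1+(\nabla g_i(x)-p_i)+O(\delta)\qquad\text{and, if present,}\qquad m+O(\delta),$$

where $v_1\in U_{\varepsilon_i}\cap(p_i+L)$. When both inequalities are present, $v_1=p_{il}+|p_{il}|m$.

Let $v=\alpha v_1+\beta m$ with $\alpha,\beta\ge0$ and $\alpha+\beta=1$, taking $\beta=0$ if the second inequality is absent. Because the frame fits, $v\in U_{\varepsilon_i}$. Moreover, $|v|\ge\alpha\operatorname{dist}(p_i,L)$, and $|v|$ has a positive lower bound independent of $x$ and $\delta$. By (4), for small $\delta$ the corresponding combination of the actual gradients lies in $B(v,2\mu_i|v|)\subset U_{\varepsilon_i'}$. In particular it is nonzero. Remark 2.2(a) now gives

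$$\widehat N(\Omega',x)\subset U_{\varepsilon_i'}\cup\{0\}.$$

For type (A), only (6) can be active, and the same argument gives $\widehat N(\Omega',x)\subset U_r\cup\{0\}$. Patches of type (B) miss $B(0,\frac12)$. Finally, $|x|>\varepsilon_i'$ on the closed patches of type (C), and $|x|>r$ on $\mathcal T$. Passing to limiting normals, we obtain $\Omega'\in\mathcal A$. ■

*Proof of Theorem 3.1.* (i)$\Rightarrow$(ii). By taking limits, the conclusion of Lemma 3.2 extends to every $p\in\Gamma=N(\Omega,\bar x)$ and every $k$-dimensional $L$. Suppose that $\varphi$ has a local minimum on $\Gamma$ at $p$ and that $\nabla^2\varphi(p)$ is negative definite on such an $L$. Take $e:=\pi_L\nabla\varphi(p)$. For every small $\beta$ we obtain $p+m\in\Gamma$ with $|m|=\beta$ and $\varphi(p+m)<\varphi(p)$, a contradiction. Hence there are at most $k-1$ negative eigenvalues, and so at least $c$ nonnegative ones.

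(ii)$\Rightarrow$(i). Let $\overline{\mathcal A}$ be the closure of $\mathcal A$ in the complete metric space of nonempty compact sets. Every $\Omega\in\overline{\mathcal A}$ contains $0$, and $N(\Omega,0)\subset\Gamma$ by Remark 2.2(d). We show that two kinds of conditions are open and dense in $\overline{\mathcal A}$.

*The condition $\operatorname{vol}(\pi_L\Omega)<\sigma$, for given $L$ and $\sigma>0$.* It is open by the upper semicontinuity of measure on compact sets.

For density, choose $r$ with $\operatorname{vol}(r\Delta)<\sigma/2$, and put $b(\Omega):=\operatorname{vol}(\pi\Omega\setminus r\Delta)$. Let $\Omega\in\mathcal A$ with $b(\Omega)>0$. By Lemma 3.6 we may make $\Omega$ simple, with an arbitrarily small change of $\Omega$ and an arbitrarily small increase of $b$.

Vitali's theorem gives finitely many disjoint balls $y_0+\delta\Delta\subset\pi\Omega\setminus r\Delta$ to which Lemma 3.7 applies and whose total measure is at least $\frac23b(\Omega)$. Carry out all the modifications. Their supports are disjoint, so the resulting set $\Omega'$ belongs to $\mathcal A$, and

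$$b(\Omega')\le(1-\tfrac23\theta)\,b(\Omega).$$

The radii can be chosen so small that $\Omega'$ is as close to $\Omega$ as we wish. One direction is Lemma 3.7(b). For the other, if all radii are at most $\delta'$, then no ball of radius $2\delta'$ contained in $\Omega$ is covered by the disjoint open tubes.

Thus an arbitrarily small change within $\mathcal A$ multiplies $b$ by at most $1-\theta/2$. Since $\theta$ does not depend on $\Omega$, finitely many repetitions give $b<\sigma/2$.

*The condition that $\operatorname{dist}(p,N(\Omega,x))<\sigma$ for some $x\in\Omega$ with $|x|<\sigma$, for given $\sigma>0$ and a given unit vector $p\in\Gamma$.* It is open by Remark 2.2(d).

For density, let $\Omega\in\mathcal A$ and take $x_0\in\operatorname{int}\Omega$ with $0<|x_0|<\min(\sigma,\frac12)$. Since $\Gamma$ is also $1$-balanced, Lemma 3.5 gives a frame $\mathcal M$ for $L=\mathbb R^d$ and $r=|x_0|/2$. For small $t>0$, remove from $\Omega$ the open polytope

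$$\{x\mid\gamma_{\mathcal M}(x-x_0)<t,\ \langle p,x-x_0\rangle>0\}.$$

The new normals are positive multiples of $p$ or of elements of $\mathcal M$. The resulting set therefore lies in $\mathcal A$, and it has the normal $p$ at $x_0$.

Now let $L$ and $p$ run through countable dense sets, and let $\sigma=1,\frac12,\frac13,\dots$. By Baire's theorem, some $\Omega\in\overline{\mathcal A}$ satisfies all these conditions. This set is $c$-thin, and $N(\Omega,0)=\Gamma$. ■

**Corollary 3.8.** *Let $1\le k\le d$ and let $\Gamma\subset\mathbb R^d$ be a closed cone. The following are equivalent:*

(i) *Whenever $\Omega$ is closed, $\bar x\in\Omega$, $N(\Omega,\bar x)\subset\Gamma$ and $\rho>0$, we have $\operatorname{vol}\pi_L(\Omega\cap B(\bar x,\rho))>0$ for all $L$ in some nonempty open set of $k$-dimensional subspaces.*

(ii) *$\Gamma$ contains no $(d-k+1)$-balanced closed cone.*

*Proof.* The conclusion in (i) fails exactly when $\Omega\cap B(\bar x,\rho)$ is $(d-k+1)$-thin. Apply Theorem 3.1. ■

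**Remark 3.9.** A closed cone $\Gamma\subset\mathbb R^3$ whose complementary components are convex is $2$-balanced. Indeed, suppose that the Hessian at a local minimizer $p$ were negative definite on a plane. Then some closed half-disc centered at $p$, with $p$ removed, would miss $\Gamma$. It would lie in one component, and that component would contain $p$ by convexity.

An example is the cone on which $\max(0,p_1,p_2,p_3)$ is attained at least twice. It contains no plane. Thus a constraint can be worth two equations although its multipliers contain no two-dimensional subspace.

## 4. Second-Order theory: instability of overdetermined systems

We call the elements of the orthogonal group $O(d)$ rotations.

**Theorem 4.1.** *Let $\Omega_j\subset\mathbb R^d$, $j\in J$, be nonempty closed $c_j$-thin sets with $\sum_jc_j>d$. There is a residual set of tuples $R=(R_j)\in O(d)^n$ for which the following holds: the points $(a_j)\in\prod\Omega_j$ such that the sets $R_j(\Omega_j-a_j)$ are locally extremal at $0$ are dense in $\prod\Omega_j$.*

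The threshold cannot be lowered. If $\sum c_j\le d$, then subspaces of codimensions $c_j$ are transversal for an open dense set of rotations.

The proof starts from a first-order relation among normals and turns it into a separation of the sets.

**Proposition 4.2.** *Closed $c_j$-balanced cones $\Gamma_j\subset\mathbb R^d$ with $\sum c_j>d$ are of the opposite sense.*

*Proof.* Otherwise, for some $M$, the form $M|\sum p_j|^2-\sum|p_j|^2$ has a minimum on $\prod\Gamma_j$ at $0$. Its Hessian $A$ acts as $-2I$ on the subspace $\{\sum p_j=0\}$, which has codimension $d$. Hence $A+\frac14A^2$ has at most $d$ nonnegative eigenvalues.

On the other hand, each matrix $X_j$ in Theorem 2.6 has at least $c_j$ nonnegative eigenvalues, since this property passes to limits. So $A+\frac14A^2$ has at least $\sum c_j>d$ nonnegative eigenvalues, a contradiction. ■

**Definition 4.3.** A *$c$-sharp normal* to $\Omega$ is a triple $(a,p,E)$, where $a\in\Omega$, $E$ is a subspace of dimension at least $c$, and $0\ne p\in E$, with the following property. There is a constant $C$ such that, for every $M$,

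$$\langle p,z\rangle\le C|z|^2-M|\pi_Ez|^2\quad\text{for all sufficiently small }z\in\Omega-a.\tag{7}$$

The property is unaffected by multiplying $p$ by a positive number.

**Lemma 4.4.** *Let $\Omega$ be $c$-thin and let $0\ne\bar p\in N(\Omega,\bar a)$. Then there are $c$-sharp normals $(a,p,E)$ with $(a,p)$ arbitrarily close to $(\bar a,\bar p)$.*

*Proof.* The function

$$u(y):=\max_{x\in\Omega}\{\langle y,x\rangle-\tfrac12|x|^2\}$$

is convex. Where it exists, $\nabla u(y)$ is the point of $\Omega$ nearest to $y$. Let $A(y)$ be the matrix of Theorem 2.7. We claim that $\operatorname{rank}A(y)\le d-c$ almost everywhere.

Take a countable dense family of subspaces $L$ of dimension $d-c+1$ with $\operatorname{vol}(\pi_L\Omega)=0$. If the rank exceeds $d-c$, then $A(y)$ is positive definite on one of them. So, if the claim fails, a single $L$ serves for a set $Y$ of positive measure. By Fubini's theorem, some translate of $L$ meets $Y$ in a set $Y'$ of positive measure in that translate.

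Each $y\in Y'$ admits an integer $\nu$ such that

$$|\pi_L\nabla u(y')-\pi_L\nabla u(y)|\ge|y'-y|/\nu\quad\text{for all }y'\in Y'\cap B(y,1/\nu).$$

Hence $Y'$ is a countable union of Lipschitz images of subsets of the null set $\pi_L\Omega$. This contradiction proves the claim.

The set $\Omega$ is null in $\mathbb R^d$, so almost every $y$ lies outside $\Omega$ and satisfies the rank bound. For such $y$ put $a:=\nabla u(y)$, $p:=y-a$ and $E:=\ker A(y)$. The function $u$ is affine on $[a,y]$, so $p\in E$.

For $z\in\Omega-a$, use $x=a+z$ in the definition of $u(y+h)$. Comparison with the Taylor expansion gives, uniformly in $z$,

$$\langle p+h,z\rangle\le\tfrac12|z|^2+o(|h|^2)\qquad(h\in E).$$

The choice $h=(M+1)\pi_Ez$ yields (7).

By Remark 2.2(c), it suffices to approximate pairs $(\bar a,\bar p)$ for which $\bar a$ is a nearest point of $\bar a+t\bar p$ for some $t>0$. After decreasing $t$, this nearest point is unique. Let the points $y$ above tend to $\bar a+t\bar p$. Then $a\to\bar a$ and $p/t\to\bar p$. ■

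**Lemma 4.5.** *Let $E_j\subset\mathbb R^d$ be subspaces with $\sum\dim E_j>d$. Let $0\ne q_j\in E_j$ satisfy $\sum q_j=0$. Then there are numbers $t_j>0$ and rotations $R_j$ arbitrarily close to the identity such that*

$$\sum t_jR_jq_j=0\qquad\text{and}\qquad\sum R_jE_j=\mathbb R^d.$$

*Proof.* It suffices to increase the dimension of $E:=\sum E_j$ by one whenever $E\ne\mathbb R^d$. In that case the space of relations $\{(h_j)\in\prod E_j\mid\sum h_j=0\}$ has dimension at least two. Choose a relation $(h_j)$ independent of $(q_j)$. Choose linear functionals $\ell_j$ on $E_j$ with $\sum\ell_j(q_j)=0$ and $\sum\ell_j(h_j)=1$.

Take a unit vector $e\perp E$ and put $T_jh:=h+s\ell_j(h)e$ for $h\in E_j$, where $s>0$. Then $\sum T_jq_j=0$ and $\sum T_jh_j=se$. Hence $\sum T_jE_j=E\oplus\mathbb Re$. For small $s$, Gram-Schmidt orthonormalization provides rotations near the identity that carry $E_j$ to $T_jE_j$ and the ray of $q_j$ to the ray of $T_jq_j$. ■

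*Proof of Theorem 4.1.* Fix a nonempty relatively open set $\mathcal O\subset\prod\Omega_j$. We show that, for an open dense set of tuples $R$, some point of $\mathcal O$ has the asserted property. Letting $\mathcal O$ run through a countable base then proves the theorem. Thinness is invariant under rotations, so it suffices to find a nonempty open set of such tuples arbitrarily close to the identity.

*Step 1: aligned sharp normals.* Take $(\bar a_j)\in\mathcal O$. By Theorem 3.1 and Proposition 4.2, there are $p_j\in N(\Omega_j,\bar a_j)$ with sum zero and, say, $p_1\ne0$.

None of these cones is $\{0\}$, because each is $1$-balanced. Replace every vanishing $p_j$ by a small nonzero normal, and subtract the sum of the replacements from $p_1$. We obtain nonzero vectors with sum zero whose directions are arbitrarily close to directions of limiting normals.

By Lemma 4.4, arbitrarily small rotations turn suitable sharp normals into these vectors. After applying Lemma 4.5, we have a tuple $R$ near the identity, a point $(a_j)\in\mathcal O$, and $c_j$-sharp normals $(0,q_j,E_j)$ to the sets $R_j(\Omega_j-a_j)$, with

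$$\sum q_j=0,\qquad\sum E_j=\mathbb R^d.$$

*Step 2: an isolated feasible point that disappears under a shift.* For $R'\in O(d)^n$, let $\Sigma(R')$ be the compact set of pairs $(z,t)\in B(0,\rho)\times[0,t_0]$ such that

$$z+tq_1\in R'_1(\Omega_1-a_1),\qquad z\in R'_j(\Omega_j-a_j)\quad(j>1).$$

The numbers $\rho,t_0>0$ are chosen as follows. The form $\sum|\pi_{E_j}z|^2$ is positive definite. Fix $M$ large and add the inequalities (7). For small $\rho$ and $t_0$, and a constant $C'$ independent of them, this gives

$$t|q_1|^2\le-|z|^2+C't^2\qquad\text{on }\Sigma(R).$$

Decrease $t_0$ so that $C't_0<|q_1|^2$. Then $\Sigma(R)=\{(0,0)\}$.

*Step 3: persistence.* Every $\Sigma(R')$ contains $(0,0)$. By compactness, $\Sigma(R')$ shrinks to this point as $R'\to R$. For $R'$ near $R$, choose $(z^*,t^*)\in\Sigma(R')$ with $t^*$ maximal. Then $|z^*|<\rho$ and $t^*<t_0$. Moreover, the point with components

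$$a_1^*:=a_1+(R_1')^{-1}(z^*+t^*q_1),\qquad a_j^*:=a_j+(R_j')^{-1}z^*\quad(j>1)$$

lies in $\mathcal O$.

Shift the first of the sets $R_j'(\Omega_j-a_j^*)$ by $-sq_1$, where $0<s\le t_0-t^*$. By the maximality of $t^*$, the sets then have no common point in $B(0,\rho-|z^*|)$. They are therefore locally extremal at $0$, for every $R'$ near $R$. ■

**Corollary 4.6.** *Under the assumptions of Theorem 4.1, let $R$ belong to the residual set given there, and put $S(v):=\bigcap_j(R_j\Omega_j+v_j)$. Let $\bar x\in S(\bar v)$, and let $\omega(t)\to0=\omega(0)$ as $t\downarrow0$. Then the estimate*

$$\operatorname{dist}(x,S(v))\le\omega\Big(\max_j\operatorname{dist}(x,R_j\Omega_j+v_j)\Big)$$

*holds on no neighborhood of $(\bar x,\bar v)$.*

*Proof.* Choose an extremal tuple $(a_j)$ close to $(R_j^{-1}(\bar x-\bar v_j))$, and put $v_j:=\bar x-R_ja_j$. There are $v^\nu\to v$ such that $S(v^\nu)$ misses a fixed ball about $\bar x$. At $(\bar x,v^\nu)$ the left side is bounded below, while the right side tends to zero. ■

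Our last example shows that the opposite sense alone, even at every point, does not imply instability.

**Example 4.7.** Call a closed null set in $\mathbb R^2$ a *round carpet* if its complement is a disjoint union of open discs of radius at most $1$. Such sets exist by Vitali's theorem. They are $1$-thin, and the class is invariant under rigid motions.

Every neighborhood of a point of a round carpet contains a whole hole. Otherwise finitely many closed discs with disjoint interiors would cover a neighborhood of that point, which is impossible. All limiting normal cones therefore equal $\mathbb R^2$. Nevertheless, any two round carpets $A$ and $B$ satisfy

$$\operatorname{dist}(a,A\cap B)\le\sqrt{8\operatorname{dist}(a,B)}\qquad\text{for }a\in A\text{ with }\operatorname{dist}(a,B)<\tfrac18.$$

To prove this, let $x$ minimize $\psi:=\operatorname{dist}(\cdot,B)+\frac18|\cdot-a|^2$ on $A$. Then $|x-a|^2\le8\operatorname{dist}(a,B)<1$, and it suffices to show that $x\in B$.

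Suppose instead that $x$ lies in a hole of $B$ with center $o$. Near $x$, the function $\psi$ equals $-|\cdot-o|+\frac18|\cdot-a|^2$ up to a constant. If $x\ne o$, then $\nabla\psi(x)\ne0$, and the second derivative in the unit direction orthogonal to $\nabla\psi(x)$ is at most $-\frac{15}{16}+\frac14<0$. Hence $\psi<\psi(x)$ on a small closed half-disc centered at $x$, with $x$ removed. The same is clear if $x=o$. This connected set lies in a single hole of $A$. By convexity that hole contains $x$, a contradiction.

Thus two round carpets are stable in every position. For three, Corollary 4.6 shows that a generic choice of rotations leaves no such estimate with any modulus.

## 5. Concluding Remarks

For closed constraints in finite dimensions, balanced cones are the exact replacement for the normal subspaces of smooth equations. For generic rotations, the number of variables also limits the number of equations in Lyusternik theorems of every order that are locally uniform under shifts.

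Two questions remain open. The sets constructed in Theorem 3.1 are thin in the sense of projections, and we have not determined which balanced cones arise from sets of Hausdorff dimension less than $d-c+1$. Theorem 4.1 is generic in the sense of Baire category, and we do not know whether its conclusion holds for every tuple of rotations, or for almost every tuple.
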